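# Inverse-Ackermann Energy Bounds for Do-All on a Shared Channel with Sleeping Stations

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Do-All problem, $p$ synchronous crash-prone stations have to perform $t$ tasks. On a shared channel the problem is usually measured by *work*, which charges every station for every round until it halts, and which is $\Omega(t+p\sqrt t)$ even without crashes. We allow stations to sleep and study *energy*, the total number of awake rounds.

With messages of unrestricted length, energy is governed by an inverse Ackermann function $\alpha(p,t)$. We give a deterministic algorithm with energy $O(t+p\,\alpha(p,t))$ that tolerates any pattern of fewer than $p$ crashes. It needs acknowledgments but no collision detection. We then prove that the Strongly-Adaptive adversary, with at most $p/2$ crashes, forces every reliable randomized algorithm to use expected energy $\Omega(t+p\sqrt{\alpha(p,t)})$, whatever the channel feedback. In particular, linear energy is impossible for $t=p$.

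A mild order on the crashes removes this obstacle: against the $k$-Thick-Ordered adversary with $k\le p/\alpha(p,p)^3$, expected energy $O(t+p)$ is achievable, again with unrestricted messages. For $O(\log p)$-bit messages we obtain deterministic energy $O(t+p\log p)$. All the algorithms use combinatorial objects whose existence is shown by the probabilistic method.

**Keywords:** Do-All, Shared channel, Crash failures, Energy complexity, Sleeping model, Ordered adversaries, Depth-robust graphs, Inverse Ackermann function.

## 1 Introduction

Do-All, introduced by Dwork, Halpern and Waarts [8], asks a group of crash-prone processors to perform a set of independent tasks. We study it on a shared channel, where a message is delivered only if exactly one station transmits.

Much of the known cost of Do-All on such a channel is the cost of waiting. The channel carries one message per round, and all stations pay while these messages go by. A battery-powered station would switch itself off instead. *Our goal is to find out what Do-All costs when only awake rounds are charged.*

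Sleep brings its own difficulty, because no message can wake a sleeping station. If few stations know the current progress, the adversary crashes them. If many stations keep checking on it, they use up their energy. We show that this tension has a price that is unbounded but grows extremely slowly.

### 1.1 Previous work

Chlebus, Kowalski and Lingas [6] proved that reliable algorithms need work $\Omega(t+p\sqrt t)$. Without collision detection and with $f$ adaptive crashes, they obtained the tight bound $\Theta(t+p\sqrt t+p\min\{f,t\})$.

Klonowski, Kowalski and Mirek [12] introduced ordered and delayed adversaries, and gave three randomized algorithms with nearly optimal work against them. They close with a rough estimate of the number of transmissions, and ask whether one algorithm can be efficient against all their adversaries. We take up both themes for a measure that charges transmissions, listening and task executions. We are not aware of published bounds for Do-All on a shared channel that exploit sleep.

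### 1.2 Related work

**Energy.** Dwork et al. [8] count task executions plus messages in a message-passing system, where receiving is free. For awake complexity see Chatterjee, Gmyr and Pandurangan [5], and for crash-tolerant agreement in that model see Meir and Peleg [14].

Chang et al. [3] study energy on a shared channel with unbounded messages. They solve leader election and census in a dense name space with inverse-Ackermann energy per station. Their stations do not crash, and that result is an upper bound only.

**Techniques.** We use the depth-robust graphs of Schnitger [15], and those of Erdős, Graham and Szemerédi [9] as analyzed in [1]. Several other ingredients adapt known ideas:

- Lemma 1 is a distributed variant of Schnitger's linear-size grates.
- Lemma 2 is a selector construction in the style of Komlós and Greenberg [13].
- Lemma 6 uses random task orders, as in [2, 10].
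- Lemma 7 is a multi-scale argument related to those in [4, 15].
- The lower bound draws on Valiant's idea of cutting all connections of a lightly used scale [16], and on the pigeonhole adversary of Kanellakis and Shvartsman [11].

### 1.3 Our results

Table 1 lists the results. The function $\alpha$ is defined in Section 2.4.

| algorithm | adversary | messages | energy | ref. |
|---|---|---|---|---|
| SIESTA, deterministic | any | unrestricted | $O(t+p\,\alpha(p,t))$ | Thm 1 |
| any reliable, even randomized | Strongly-Adaptive, $f=\lfloor p/2\rfloor$ | unrestricted | $\Omega(t+p\sqrt{\alpha(p,t)})$ | Thm 2 |
| SIESTA with sampling | $k$-Thick-Ordered, $k\le p/\alpha(p,p)^3$ | unrestricted | $O(t+p)$ expected | Thm 3 |
| SIESTA with counters, deterministic | any | $O(\log p)$ bits | $O(t+p\log p)$ | Thm 4 |

*Table 1. The algorithms tolerate $p-1$ crashes and use acknowledgments only. The lower bound holds for any feedback.*

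For $t=p$ and $p/2$ adaptive crashes, the optimal work is $\Theta(p^2)$, whereas the optimal energy with unrestricted messages is $p\,\alpha(p,p)^{\Theta(1)}$. More generally, for $t\le p$ in this setting, linear energy is possible exactly when $\alpha(p,t)$ is bounded. We do not determine the exponent of $\alpha$, which lies between $1/2$ and $1$.

The model of [12] limits messages to $O(\log p)$ bits. Among our upper bounds, only Theorem 4 keeps this limit.

### 1.4 Document structure

Section 2 gives the model and Section 3 the communication tools. Section 4 presents procedure NEST, which tolerates a small constant fraction of crashes. Section 5 builds the reliable algorithm SIESTA on it. Section 6 proves the lower bound. Sections 7 and 8 treat ordered adversaries and short messages, and Section 9 concludes.

## 2 Shared channel with sleeping stations and the Do-All problem

### 2.1 Stations and communication

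There are $p$ stations with distinct names in $[p]=\{0,\dots,p-1\}$. They know $p$ and $t$ and share a global clock.

In an awake round a station may perform one task, and may transmit or listen. It chooses these actions before it gets the round's feedback. At the start of the execution, and at the end of each awake round, it either halts or sets an *alarm*, which is its next awake round. A sleeping station does nothing; in particular, it tosses no coins.

If exactly one station transmits, all listeners receive the message and the sender gets an acknowledgment. Otherwise there is no feedback. Message length is unrestricted except in Section 8.

### 2.2 Adversaries

We use the adversaries of [12].

- The **Strongly-Adaptive** adversary sees all states, including alarms and the actions chosen for the current round. It may crash stations before those actions take effect.
- The **$k$-Thick-Ordered** adversary fixes in advance a set of crash-prone stations and a partial order on it, with no anti-chain larger than $k$. It then acts adaptively, but the set of crashed stations must always be downward closed.

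An adversary is $f$-Bounded if it crashes at most $f$ stations. Always $f<p$.

### 2.3 Tasks and reliability

Tasks are known to all stations, independent and idempotent. An algorithm is *reliable* if, in every execution in which some station never crashes, all tasks are performed and every non-crashed station halts.

### 2.4 Complexity measure

The *energy* of an execution is the number of pairs (station, round) in which the station is awake. Logarithms are binary.

Let $A_0(x)=x+1$. For $x\ge1$, let $A_{r+1}(x)$ be the result of applying $A_r$ to $x$ exactly $x+1$ times. Define
$$\alpha(p,t)=\min\{r\ge1:\ A_r(\lceil p/t\rceil)\ge p\}.$$
The value $A_r(x)$ increases in $r$ and $x$, with $A_1(x)=2x+1$ and $A_2(x)\ge2^{x+1}$. For $r\ge1$,
$$A_{r+1}(x)\ge A_r(A_r(x))\ge\max\{A_r(2x),\,2A_r(x)\}.\tag{1}$$

## 3 Useful algorithmic tools

In each procedure the participants have distinct names in $[N]$, and any names may be absent. A *survivor* is a participant that does not crash before the procedure ends. Every procedure has a fixed duration, and stations sleep when they have nothing to do.

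**Fact 1 (dispersers).** For every $\varepsilon>0$ there is $d$ such that, for every $N$, some $d$-regular bipartite multigraph with $N$ vertices per side has an edge between any two opposite sets of at least $\varepsilon N$ vertices.

Indeed, $d$ random perfect matchings miss a fixed pair of sets with probability at most $e^{-\varepsilon^2dN}$, and there are at most $4^N$ pairs.

**Fact 2 (Schnitger [15]).** There are constants $\gamma>0$ and $\Delta$ such that, for all large $N$, some acyclic digraph with $N$ vertices and degree at most $\Delta$ keeps a path on $N^{2/3}$ vertices after any $\gamma N$ vertices are deleted.

### 3.1 Procedures Gossip and Count

**Lemma 1.** For every constant $\varepsilon>0$ there is a deterministic procedure Gossip$(\varepsilon)$ of energy $O(N)$ with the following property. For every set $G$ of survivors, all but $\varepsilon N$ members of $G$ learn the names and inputs of all but $\varepsilon N$ members of $G$.

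*Proof.* For bounded $N$, everybody listens to everybody. Otherwise, attach $d$ names to each vertex of the graph of Fact 2, using a disperser with parameter $\min\{\varepsilon/2,\gamma\}$.

A *sweep* visits all edges in the topological order of their tails, and then in the reverse order. At each edge, the at most $2d$ stations attached to its ends take turns telling one another all they know. A sweep has energy $O(N)$.

Put $\ell=\lceil N^{3/5}\rceil$. Any $X\subseteq G$ with $|X|\ge\varepsilon N/2$ is attached to all but $\gamma N$ vertices, and hence to every vertex of some path on $N^{2/3}$ vertices. At least $N^{2/3}/d\ge\ell$ members of $X$ are attached to this path, and every sweep pools their knowledge. Repeating this, we cover all but $\varepsilon N/2$ members of $G$ by disjoint *teams* of size $\ell$. The teams depend only on $G$, and each pools its knowledge in every sweep.

The procedure starts with a sweep. Then every station transmits once in its own round and listens to $D$ prescribed names. A second sweep follows.

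Choose the prescribed names independently at random. Call a team *poor* if the teams to which none of its members listens contain more than $\varepsilon N/2$ stations in total. For a large constant $D$, this has probability at most
$$2^{N/\ell}(1-\varepsilon/2)^{D\ell}\le e^{-\varepsilon D\ell/4},$$
independently for different teams. So the poor teams contain more than $\varepsilon N/2$ stations with probability at most $2^{N/\ell}e^{-\varepsilon^2DN/8}<2^{-N}$. Hence one choice works for all $G$. The members of teams that are not poor learn what is required. ∎

In procedure **Count**$(\beta)$, the participants run Gossip$(\beta)$. A survivor answers *many* if it knows more than $\beta N$ names, and *few* otherwise. Two properties follow.

- **(C1)** If somebody answers *many*, then more than $\beta N$ stations took part.
- **(C2)** At most $2\beta N$ stations answer *few*.

### 3.2 Procedure Rename

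**Lemma 2.** There are a constant $0<\rho<1$ and a deterministic procedure Rename such that, if at most $\rho N$ stations take part, the survivors get distinct names in $[N/4]$ with energy $O(N)$. With more participants, the names assigned are still distinct, and each station is awake $O(\log^2N)$ times.

*Proof.* There is one stage for each $x=\rho N,\rho N/2,\dots$ with $x\ge1$. The stage has $\lfloor\log(eN/x)\rfloor+1$ batches of $\lceil256x\rceil$ rounds. An unnamed station transmits in one prescribed round of each batch. If it is acknowledged, it takes the index of that round within the procedure as its name.

Prescribe the rounds at random, and fix a set of at most $x$ stations. If more than $x/2$ of them collide in a batch, then more than $x/4$ picked a round already picked by a station with a smaller name. This has probability at most $2^x256^{-x/4}=2^{-x}$.

There are at most $(eN/x)^x$ such sets. So for some choice, every set has a batch in which at most $x/2$ of its members collide. Each stage therefore halves the bound on the number of unnamed stations, until it is below $1$.

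Both the number of rounds and the energy are $O(\sum_x x\log(eN/x))=O(\rho N\log(e/\rho))$. For small $\rho$ there are at most $N/4$ rounds. ∎

### 3.3 Procedure Spread

Some participants are *sources* and hold messages. The others are *waiting*. A lone waiting station may have to listen $\Omega(N)$ times, but many waiting stations cannot all afford this. They therefore keep estimating their own number.

**Lemma 3.** For every constant $\varepsilon>0$ there is a deterministic procedure Spread$(\varepsilon)$ that has energy $O(N)$ in every execution. If at least $\varepsilon N$ sources survive it, then every surviving waiting station receives the message of a source.

*Proof.* By padding the name space and dividing $\varepsilon$ by $4$, assume $N=4^J$. Put $\beta=\rho/2$, and fix an integer $c$ with $2^{-c}\le\beta/(4c+4)$. Let $N_j=N/4^j$ and $P_j=2^{c-j}N$.

*Slots.* There are $2^{c+2}N$ slots. Each has $c+1$ probe rounds and $d$ source rounds. In slot $\tau$, the sources adjacent to $\tau\bmod N$ in a disperser transmit, each in its own source round. The disperser has parameter $\min\{\varepsilon,2^{-c-1}\}$. So if $\varepsilon N$ sources survive, less than a $2^{-c-1}$ fraction of the slots lack a surviving source.

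*Tiers.* Every waiting station has a tier, initially $0$. Stations of tier at least $j$ have distinct $j$-names in $[N_j]$, and the $0$-names are the original names. A *$j$-period* is an aligned run of $P_j$ slots.

Each $j$-period, for $0\le j\le J$, opens with a *$j$-review*. The waiting stations of tier at least $j$ run Count$(\beta)$ under their $j$-names. Those answering *many* take tier $j$. The others take tier $j+1$ and get $(j+1)$-names by Rename, which succeeds by (C2). Nobody answers *few* when $j=J$. Reviews due at the same slot run in increasing order of $j$, and count as part of that slot.

*Duty.* A station of tier $j$ with $j$-name $x$ wakes in the slots $\tau\equiv x\pmod{N_j}$ and transmits in probe round $j\bmod(c+1)$. If acknowledged, it listens to the source rounds, and stops waiting if it hears a message. If not acknowledged, it is *suspended* from duty until its next review.

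*Energy.* Each source transmits $O(1)$ times, and there are $O(1)$ acknowledged probes per slot. Each of the $4\cdot2^j$ $j$-periods has one review of cost $O(N_j)$ and at most $N_j$ failed probes by tier $j$. The total is $O(N)$.

*Delivery.* Suppose some survivor waits until the end. The number $s\ge1$ of live waiting stations never increases. For each $j$, discard the $j$-period, if any, in which $s$ falls from above $\beta N_j$ to at most $\beta N_j$. This discards at most $\sum_jP_j\le2^{c+1}N$ slots, which is half of them.

Take a remaining slot, and let $j$ be least such that $s>\beta N_j$ at its start. Then $s>\beta N_j$ throughout its $j$-period. For each $i<j$, its $i$-period began with $s\le\beta N_i$, so tier $i$ is empty there by (C1). All slots of this $j$-period give the same $j$. Hence the periods obtained in this way are disjoint and cover the remaining slots.

Split such a period into aligned windows of $N_j$ slots. Reviews of index at most $j+c$ occur only at the starts of windows, because $N_j$ divides $P_{j+c}$. More than $\beta N_j$ stations are waiting at the end of a window, and at most $N_{j+c+1}\le\beta N_j/2$ of them have tier above $j+c$. So some tier $i$ with $j\le i\le j+c$ contains at least $\beta N_j/(2c+2)\ge2^{1-c}N_i$ of them.

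No lower nonempty tier shares a probe round with tier $i$. Thus each suspension in tier $i$ is matched by a distinct failed probe in a tier $i'\ge i+c+1$. In one $i$-period these number at most
$$\sum_{i'\ge i+c+1}2^{i'-i}N_{i'}\le2^{-c}N_i .$$
So at least $2^{-c}N_i$ stations of tier $i$ listened in all their slots of the window and heard nothing. These slots form at least a $2^{-c}$ fraction of the window.

Altogether, at least a $2^{-c-1}$ fraction of all slots lack a surviving source. Therefore fewer than $\varepsilon N$ sources survive. ∎

## 4 NEST — Nested Exchanges among Sleeping Teams

NEST is run by $N=2^n$ virtual stations, called *roles*, whose names are $n$-bit strings. It handles a set $Q$ of at most $t'$ tasks, where $t'\ge1$. A role is *faulty* if it is absent or crashes before NEST ends, and *sound* otherwise.

### 4.1 Description of NEST

Role $v$ keeps the set $R_v\subseteq Q$ of tasks that it does not know to be done. Every message carries the sender's set, and a receiver intersects its own set with it.

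The *level* of a set $R$ is $\lfloor\log(N/|R|)\rfloor$, or $\infty$ if $R$ is empty. Finite levels are at most $n$. The level of role $v$ is that of $R_v$.

A *block* $B$ is a subcube of names, and $m$ denotes its size. Fix $\varepsilon=1/50$.

**Read$(B)$.** Run Gossip$(\varepsilon)$ in $B$. Then the roles holding at least $(1-2\varepsilon)m$ inputs pass them on as the sources of Spread$(1/2)$.

**Meet$(B)$.** Run Read twice, with the current sets $R_v$ as inputs.

**Vote$(B)$.** This procedure is given an increasing sequence of *rungs*, followed by the rung $\infty$. The roles first Read their levels. Each proposes the highest rung, if any, reached by more than $m/2$ of the levels it received. They then Read the proposals. A role *adopts* a rung if it received more than $m/2$ proposals for it. In any execution, at most one rung is adopted in $B$.

**Mix$(B)$.** Here $B$ is divided into $g$ equal *parts*. The numbers $b\le g$ are powers of two, and $gb$ divides the part size.

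Identify the parts with the field $\mathbb F_g$, and fix distinct $s_1,\dots,s_b\in\mathbb F_g$. A *cluster* of type $(x,x')\in\mathbb F_g^2$ has $b$ roles, the $i$th taken from part $x+x's_i$. One cluster of every type uses $gb$ roles of each part in total. So we can partition $B$ into clusters with all types equally frequent.

Each cluster makes attempts consisting of three steps.

1. It runs a knockout tournament. In each match the left contestant transmits, and the right one listens and withdraws if it hears the transmission.
2. Every member transmits once, while the winner listens.
3. The winner transmits, while all members listen.

The cluster stops once step 3 is heard, and time is reserved for $b$ attempts. An attempt costs $O(b)$, and it is repeated only if one of its participants crashes during it.

**The recursion.** A *run* has a parameter $K\ge K_0$, where $K_0$ is a large constant. Let $b$ be the power of two in $[20K,40K)$.

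> **Block$_r(B,a_0)$**, with rungs $a_0,\ A_r(a_0),\ A_r(A_r(a_0)),\dots$
>
> 1. Meet$(B)$.
> 2. Vote$(B)$. Roles that adopt no finite rung sleep until step 5. Let $a$ be the adopted rung.
> 3. If $r=0$, role $v$ performs and deletes the first $c$ tasks of $R_v$ in the order $\pi_v$. Here $c$ and $\pi_v$ come from Lemma 6 with $u=N2^{-a}$.
> 4. If $r>0$, then for each $i\in\{0,1\}^H$ in lexicographic order: hand over to $B_i$, run Mix$(B_i)$ with its groups as parts, and call Block$_{r-1}(B_i,a)$. Afterwards run Mix$(B)$ with the sub-blocks $B_i$ as parts.
> 5. Meet$(B)$.

Steps 3 and 4 are padded to their longest duration over all rungs.

In step 4, $H$ is the power of two with $a/(40K)<H\le a/(20K)$. Take the first $2H+\log H$ bits of the name that no enclosing call has used. Read them as $i\in\{0,1\}^H$, $y\in\{0,1\}^H$ and $h\in\{1,\dots,H\}$. Fixing $i$ gives the *sub-block* $B_i$. Fixing $(i,y,h)$ gives the *group* $B_{i,y,h}$.

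The *partner* of a role is obtained by flipping $i_h$ and exchanging the suffixes of $i$ and $y$ after position $h$. This pairs up the roles, and it also pairs up the groups. In the *hand-over* to $B_i$, each role of $B_i$ with $i_h=1$ listens in its own round to its partner, which lies in an earlier sub-block.

The idea is that each sub-block applies $A_{r-1}$ to the level, so a chain of $a+1$ sub-blocks applies $A_r$. Every role takes part in only one hand-over per call. All $H$ distance scales are used equally, which makes long chains expensive to break.

**The whole procedure.** Let $B^*$ be the block of all names.

> 1. Set $a:=\lfloor\log(N/t')\rfloor$.
> 2. While $a<K_0^4$: call Block$_0(B^*,a)$ and set $a:=a+1$.
> 3. For $K=K_0,2K_0,4K_0,\dots$, while $a\le n$: run Block$_K(B^*,a)$ and set $a:=A_K(a)$.

Since $A_K(a)\ge16a$, every finite rung adopted in a run satisfies $K^4\le a\le n$. Rungs do not decrease along a chain of nested calls. So a chain ending with rung $a$ uses at most $3a/20$ bits, and its blocks have size $m\ge N2^{-a/20}$. Each Mix has $b\le2^H\le g\le N^{1/10}$ and parts of size at least $N^{17/20}$. Its requirements are therefore met.

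### 4.2 Analysis of NEST

Fix an execution. Let $\varphi(X)$ be the fraction of faulty roles in a set $X$. Let $\Lambda(B)$ be the level of the union of the sets $R_v$ over the sound roles of $B$. It never decreases.

In the next two lemmas we assume that $\varphi(B)\le\varepsilon$ and that all sound roles of $B$ take part.

**Lemma 4.**

(a) For each Meet there is a set $Z$ of at least $(1-5\varepsilon)m$ sound roles such that every sound role's final set is contained in the initial set of every $z\in Z$. In particular, if more than $5\varepsilon m$ sound roles have level at least $\ell$ before Meet, then $\Lambda(B)\ge\ell$ after it.

(b) Let $a$ be the highest rung not exceeding $\Lambda(B)$ before Vote, and suppose it is finite. Then all sound roles adopt $a$, or more than $5\varepsilon m$ sound roles have reached the next rung.

*Proof.* By Lemma 1, Read has at least $(1-2\varepsilon)m$ sound sources. By Lemma 3, every sound role therefore obtains all but $2\varepsilon m$ inputs.

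(a) In the first Read, at most $4\varepsilon m$ inputs are missed by more than $m/2$ sound roles. Let $Z$ consist of the sound owners of the other inputs. Each of their inputs reaches at least $(1/2-\varepsilon)m>2\varepsilon m$ sound roles. In the second Read, every sound role hears from one of these.

(b) Every sound role receives more than $m/2$ levels of sound roles, so it proposes at least $a$. If all of them propose $a$, all adopt it. A higher proposal shows that more than $(1/2-\varepsilon)m$ sound roles have reached the next rung. ∎

**Lemma 5.** Suppose that in each of at least $g/b$ parts, at least half of the roles are sound and have level at least $\ell$. Then Mix followed by Meet gives $\Lambda(B)\ge\ell$.

*Proof.* Fix exactly $g/b$ such parts, and pick a cluster uniformly. The parts of its $b$ members are uniform and pairwise independent. So the number $X$ of members in the fixed parts has $\mathbb EX^2\le2$.

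Let $Y\le X$ count those among them that are sound and have level at least $\ell$. Then $\mathbb EY\ge1/2$, and $\Pr[Y>0]\ge(\mathbb EY)^2/\mathbb EY^2\ge1/8$. After Mix, all sound members of clusters with $Y>0$ have level at least $\ell$. They number at least $(1/8-\varepsilon)m>5\varepsilon m$, so Lemma 4(a) applies. ∎

The next lemma supplies the task orders.

**Lemma 6.** Let $1\le u\le2t'$ and $c=\lceil3+(2u/m)\log(4et'/u)\rceil$. There are orders $\pi_v$ of $Q$, for $v\in B$, with the following property. If $R\subseteq Q$ has $|R|\le u$ and $Z\subseteq B$ has $|Z|\ge m/2$, then all but $u/2$ tasks of $R$ are among the first $c$ tasks of $R$ in $\pi_v$ for some $v\in Z$.

*Proof.* Take independent random orders, and fix $U\subseteq R$ with $|U|>u/2$. The first $c$ tasks of $R$ avoid $U$ for all $v\in Z$ with probability at most $2^{-cm/2}$. The number of triples $(R,U,Z)$ is at most $(2et'/u)^u\,2^u\,2^m<2^{cm/2}$. ∎

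We now show that if many sub-blocks advance within a short range of rungs, then many hand-overs must have been lost.

**Lemma 7.** Give each $i\in\{0,1\}^H$ integers $0\le\mathrm{in}_i\le\mathrm{out}_i\le a+1$. Let $w$ be the fraction of $i$ with $\mathrm{in}_i<\mathrm{out}_i$. Pick a uniformly random pair of partner groups, lying in $B_i$ and $B_j$ with $i<j$. Then
$$\Pr[\mathrm{out}_i>\mathrm{in}_j]\ge w/2-2\sqrt{\ln(a+2)/H}.$$

*Proof.* The pair $(i,j)$ is obtained by choosing a uniform $h$, a uniform prefix $\sigma$ of length $h-1$, and independent uniform extensions of $\sigma0$ and $\sigma1$. Let $\mu_\sigma$ be the distribution of the label $(\mathrm{in},\mathrm{out})$ of a uniform extension of $\sigma$.

First draw two labels independently from $\mu_\sigma$. If both $\mathrm{out}\le\mathrm{in}'$ and $\mathrm{out}'\le\mathrm{in}$, then all four numbers are equal. By symmetry, $\Pr[\mathrm{out}>\mathrm{in}']\ge\frac12\Pr[\mathrm{in}<\mathrm{out}]$. The right side averages to $w/2$.

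By the chain rule, the average of $\mathrm{KL}(\mu_{\sigma x}\,\|\,\mu_\sigma)$ over $h$, $\sigma$ and $x\in\{0,1\}$ equals the entropy of the label divided by $H$. This is at most $2\ln(a+2)/H$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\sqrt{\ln(a+2)/H}$. Replacing the two draws by draws from $\mu_{\sigma0}$ and $\mu_{\sigma1}$ costs at most twice this amount. ∎

As $a\ge K^4$ and $H>a/(40K)$, the error term is at most $1/(8K)$ when $K_0$ is large.

One crash is felt at all $K$ heights of the recursion. The following potential shows that the adversary cannot profit from it $K$ times. For a call on $B$ that makes no sub-calls, put $\Psi(B)=\varphi(B)^2$. Otherwise put
$$\Psi(B)=\operatorname{avg}_i\big(\Psi(B_i)+V_i\big),\qquad V_i=\operatorname{avg}_{y,h}\big(\varphi(B_{i,y,h})-\varphi(B_i)\big)^2 .$$

**Lemma 8.** $\varphi(B)^2\le\Psi(B)\le\varphi(B)$.

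*Proof.* The first inequality follows by induction and convexity.

For the second, let $\chi$ be the indicator of the faulty roles. We construct a function $\xi_B$ on $B$ that depends only on the bits used by this call and its descendants, and satisfies $\mathbb E\xi_B^2=\mathbb E\xi_B\chi=\Psi(B)$.

Without sub-calls, take the constant $\varphi(B)$. Otherwise, on $B_i$ take $\xi_B=\xi_{B_i}+e_i$, where $e_i=\varphi(B_{i,y,h})-\varphi(B_i)$. The function $e_i$ has mean zero and depends only on $(y,h)$, while $\xi_{B_i}$ does not depend on these bits. So the two are orthogonal on $B_i$. Also $\mathbb Ee_i^2=\mathbb Ee_i\chi=V_i$ on $B_i$. Averaging over $i$ gives both identities.

Finally, $0\le\mathbb E(\chi-\xi_B)^2=\varphi(B)-\Psi(B)$. ∎

A call Block$_r(B,a_0)$ is *proper* if all sound roles of $B$ take part and $\Lambda(B)\ge a_0$ at its start. Number its rungs $0,1,2,\dots,\infty$. Let $\mathrm{in}(B)$ be the number of the highest rung not exceeding $\Lambda(B)$ after step 1. Let $\mathrm{out}(B)$ be the same number after step 5. A proper call *fails* if $\mathrm{in}(B)=\mathrm{out}(B)<\infty$.

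**Lemma 9.** Put $\psi=\varepsilon^2/24$. If a proper call of height $r\le K$ fails, then $\Psi(B)\ge\psi\,(1-r/(2K))$.

*Proof.* We use induction on $r$. If $\varphi(B)>\varepsilon$, Lemma 8 suffices, so assume $\varphi(B)\le\varepsilon$. Since the call fails, Lemma 4 shows that all sound roles adopt the rung $a$ with number $\mathrm{in}(B)$.

Let $r=0$, and let $R$ be the union of the sound roles' sets before step 3. Then $|R|\le u=N2^{-a}$. After step 3, no sound $R_v$ contains any of the first $c$ tasks of $R$ in $\pi_v$. Lemma 6, applied to the set $Z$ of the final Meet, gives $\Lambda(B)\ge a+1$. This contradicts failure.

Let $r>0$. All sub-calls are proper, and their rung number $a+1$ is $A_r(a)$. Let $\mathrm{in}_i$ and $\mathrm{out}_i$ be their numbers, capped at $a+1$. Let $F$ be the fraction of sub-calls that fail.

Call a group of $B_i$ *bad* if its fault fraction exceeds $\varepsilon$ or if $\varphi(B_i)>\varepsilon/2$. Let $z_i$ be the fraction of bad groups in $B_i$, and let $z=\operatorname{avg}_iz_i$.

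*Advancing sub-blocks.* Less than a $1/b$ fraction of the sub-blocks have both $\varphi(B_i)\le\varepsilon/2$ and $\mathrm{out}_i=a+1$. Otherwise Lemma 5 would give $\Lambda(B)\ge A_r(a)$ at the end. So the quantity $w$ of Lemma 7 satisfies
$$w\ge1-F-z-1/b .$$

*Lost hand-overs.* Consider the pairs of partner groups, in $B_i$ and $B_j$ with $i<j$, such that $\mathrm{out}_i>\mathrm{in}_j$. Those containing a bad group make up at most a $2z$ fraction of all pairs.

In any other such pair, at least a $1-2\varepsilon$ fraction of the receiving group is sound and hears a sound partner. These roles reach rung number $\mathrm{in}_j+1$ before Mix$(B_j)$. By Lemma 5 and the definition of $\mathrm{in}_j$, this happens to less than a $1/b$ fraction of the groups of $B_j$. So these pairs make up at most a $2/b$ fraction of all pairs.

Lemma 7 now gives $w/2-1/(8K)\le2z+2/b$. Combining the two bounds on $w$ and using $b\ge20K$,
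$$F+5z\ge1-1/(2K).\tag{2}$$

*Charging.* Put $\psi'=\psi(1-(r-1)/(2K))$. We claim that
$$\Psi(B_i)+V_i\ge\psi'\big(\mathbf 1[B_i\text{ fails}]+5z_i\big).$$
If $\varphi(B_i)>\varepsilon/2$, then $\Psi(B_i)\ge\varepsilon^2/4=6\psi$, which is enough. Otherwise $V_i\ge z_i\varepsilon^2/4\ge5\psi z_i$, and the induction hypothesis supplies the first term.

Averaging over $i$ and using (2), we get $\Psi(B)\ge\psi'(1-1/(2K))\ge\psi(1-r/(2K))$. ∎

**Lemma 10.** Put $\theta=\psi/4$. If at most $\theta N$ roles are faulty, every sound role ends NEST with $R_v=\emptyset$. In every execution the energy is
$$O\big(N\alpha(N,t')+\sqrt{Nt'}\big)+O(t'),$$
and the last term is absent if all sets $R_v$ start empty.

*Proof.* By Lemmas 8 and 9, a failed proper call on $B^*$ would give $\varphi(B^*)\ge\psi/2>\theta$. So the invariant $\Lambda(B^*)\ge a$ is maintained. At the end $a>n$, and so all sound sets are empty.

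In a run we have $A_2(a)\ge\lceil N/t'\rceil$. By (1), a run with $K\ge\alpha(N,t')+2$ therefore has $A_K(a)\ge N>n$, and it is the last one. So the parameters $K$ sum to $O(\alpha(N,t'))$.

At most one rung is adopted in each call, so the blocks of one height are disjoint. Communication thus costs $O(N)$ per height, apart from repeated attempts in Mix. Those cost $O(b)$ per crash, or $O(KN)$ per run.

At height $0$ of a run we have $u/m\le2^{-19a/20}$ and $\log(4et'/u)\le a+4+t'/N$. Hence $c=O(1+2^{-K}t'/N)$, and the run performs $O(N+2^{-K}t')$ tasks.

The preliminary calls of Block$_0$ number $O(1+\sqrt{t'/N})$. Each costs $O(N+u\log(4et'/u))$, where $u\le2t'$ halves from call to call. Adopting a higher rung only lowers this cost. The second terms sum to $O(t')$.

If all sets start empty, no task is performed. ∎

## 5 SIESTA — Sleeping stations Iteratively Emptying a Set of TAsks

### 5.1 Description of SIESTA

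Let $N_0$ be the least power of four with $N_0\ge p$. In phase $j=0,1,\dots$, the stations that have not halted have distinct names in $[N]$, where $N=N_j=N_0/4^j$.

By repeated halving, the tasks are split into $2^j$ *chunks* whose sizes differ by at most one and do not exceed $t_j=\lceil t/2^j\rceil$. Chunks of later phases refine those of earlier ones. Stations remember which chunks they know to be done.

Join the $N$ station names to $N$ roles by a disperser with parameter $\min\{\rho,\theta/2\}$ and degree $d$. Put $\eta=1/(12d)$.

The chunks are processed in order. All stations are *active* for the first one. Each chunk gets $\lceil2d/\theta\rceil$ *trials* of the following form.

> 1. For each role, the adjacent active stations transmit in turn and listen to one another. The first to transmit takes the role.
> 2. The roles run NEST on the chunk. A role starts with the empty set if its holder knows the chunk is done, and with the whole chunk otherwise. A holder learns that the chunk is done when one of its roles has the empty set.
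> 3. All stations run Spread$(\eta)$ with the message "chunk done". The sources are the active stations that know this.
> 4. The sources of step 3 run Count$(\eta)$.
> 5. All stations run Spread$(\eta)$ again, the sources being those that answered *many*. These sources, and all stations that hear them, are *cleared*.

A station is active for the next chunk exactly when it was cleared in some trial for the current chunk.

At the end of the phase, a station that knows all chunks to be done halts. The others run Rename. A station that gets no name performs all tasks and halts.

A station holds at most $d$ roles and simulates them with constant overhead. If two of its roles transmit together, it sends a special symbol that everybody treats as silence, and neither role is acknowledged. If one role transmits while another listens, the acknowledgment tells the station what the listener hears.

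### 5.2 Analysis of SIESTA

For correctness we use only the following property of step 2, which holds by Lemma 10.

**(W)** No role wrongly concludes that the chunk is done. If at most $\theta N$ roles are faulty, at least $N/2$ sound roles conclude that it is done.

**Lemma 11.** SIESTA is reliable, and at most $\rho N_j$ stations run Rename at the end of phase $j$.

*Proof.* Suppose more than $\rho N$ stations survive all trials of the phase. We show, by induction over the chunks, that they are all active for each chunk and learn that it is done.

Some trial for the chunk has at most $\theta N/(2d)$ crashes. In it, fewer than $\theta N/2$ roles are vacant, and at most $\theta N/2$ lose their holders. By (W), step 3 has at least $N/(2d)$ sources. At least $N/(4d)=3\eta N$ of them survive the trial, so every survivor learns that the chunk is done. By (C2), at least $\eta N$ of these sources answer *many*. Hence every survivor is cleared.

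So either all survivors halt, or at most $\rho N$ remain and Rename succeeds. When $N=1$, any survivor halts. A station halts only after all tasks have been performed. ∎

**Theorem 1.** On the channel with acknowledgments and unrestricted messages, SIESTA solves Do-All deterministically with energy $O(t+p\,\alpha(p,t))$, under any pattern of fewer than $p$ crashes.

*Proof.* We have $4^j\lceil N_j/t_j\rceil\ge\lceil p/t\rceil$ and $N_j\le4p$. So (1) gives $\alpha(N_j,t_j)\le\alpha(p,t)+2j+2$. Leaving aside the last term of Lemma 10, the energy is
$$O\Big(\sum_j2^j\big(N_j(\alpha(p,t)+j)+\sqrt{N_jt_j}\big)\Big)=O\big(p\,\alpha(p,t)+\sqrt{pt}\big),$$
and $\sqrt{pt}\le p+t$.

It remains to add $O(t_j)$ for each chunk of phase $j$ on which some role starts with a nonempty set. Call a chunk *settled* if somebody is cleared in one of its trials. By (C1), more than $\eta N$ sources then survived step 3 of that trial. So every remaining station knows that the chunk is done, and its sub-chunks incur no charge in later phases.

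The charged settled chunks are therefore disjoint. Each has at least $t_j-1$ tasks, and there are $O(\sqrt p)$ chunks in all. They contribute $O(t+p)$.

After an unsettled chunk, nobody is active for the rest of the phase. So at most one unsettled chunk is charged per phase. These contribute $\sum_jO(t_j)=O(t+\log p)$. ∎

## 6 The lower bound

**Theorem 2.** The Strongly-Adaptive $\lfloor p/2\rfloor$-Bounded adversary can force any reliable, possibly randomized, algorithm to use expected energy $\Omega(t+p\sqrt{\alpha(p,t)})$. This holds even if all stations awake in a round learn one another's entire states.

*Proof.* Every task costs one unit of energy. Every station must wake at least once, since all the others might crash at the start. This gives $\Omega(t+p)$, so we may assume $\alpha(p,t)\ge2^{15}$. Put
$$K=\Big\lfloor\sqrt{\alpha(p,t)/2^{15}}\Big\rfloor,\qquad\delta=\frac1{64K},\qquad D=2^{13}K^2 .$$

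We first describe an adversary with no bound on the number of crashes. It *retires*, that is, crashes, every unhalted station right after its $K$th awake round. It also keeps a set $U$ of unperformed tasks and an integer $y$ with $|U|\ge p/y$. Initially $U$ contains all tasks and $y=2^{22}K^4\lceil p/t\rceil$. The value $y$ only grows.

The *population* of an interval $I$ of rounds is the set of live stations whose alarm lies in $I$ when $I$ begins. Nobody else is awake during $I$. Each member wakes or crashes in $I$, so
$$\text{the populations of disjoint intervals have total size at most }Kp.\tag{3}$$

**The strategy.** The adversary applies the following procedure to the interval of all rounds, at depth $0$.

At depth $D$, it crashes the whole population of $I$.

At a smaller depth, let $n$ be the size of the population and put $S=y^2$. If $n=0$ there is nothing to do. Otherwise, sort the $n$ alarms and mark the rounds in positions $\lceil in/S\rceil$, for $i=1,\dots,S$. This splits $I$ into at most $S$ marked rounds and at most $S+1$ *gaps* $I_i$. Let $X_i$ be the set of stations whose alarm now lies in $I_i$. Then $|X_i|\le n/S$.

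The states of $X_i$ stay unchanged until $I_i$ begins. The *solo run* of $I_i$ is the random execution of $I_i$ by $X_i$ alone, with retirements as the only crashes. Let $q_i(\tau)$ be the probability that it performs task $\tau$.

We have $\sum_{i,\tau}q_i(\tau)\le Kp$. So at least half of the tasks in $U$ satisfy $\sum_iq_i(\tau)\le2Ky$. For these tasks, round each $q_i(\tau)$ up to a multiple of $1/S$. Keep in $U$ only those with the most frequent rounded vector $(q_i)$. Then
$$q_i(\tau)\le q_i\ \text{ for all }\tau\in U,\qquad\sum_iq_i\le2Ky+2 .\tag{4}$$
Now multiply $y$ by $2(S+1)^{S+1}$, and process the pieces of $I$ in time order. A *returner* of the gap $I_i$ is a member of its population outside $X_i$.

- **Marked round.** Keep in $U$ the $\lfloor\delta|U|\rfloor$ tasks that the fewest stations are about to perform, and crash those stations. They form at most a $\delta$ fraction of the round's population. Multiply $y$ by $2/\delta$.
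- **Gap with more than $\delta|X_i|$ returners.** Apply the procedure to $I_i$ at the next depth.
- **Any other gap.** Crash the returners and let the solo run proceed. If it is about to exceed $|U|/2$ performed tasks of $U$, crash all of $X_i$; call this an *overrun*. At the end, delete the performed tasks from $U$ and double $y$.

**The set $U$ stays nonempty.** We claim that a call at depth $D-r$ raises $y$ to at most $A_{2r+3}(y)$. This is clear for $r=0$. For $r>0$, the call makes at most $2y^2+2$ updates. Each is bounded by $A_3$ or, by induction, by $A_{2r+1}$. So the result is at most
$$A_{2r+2}(2y^2+1)\le A_{2r+3}(y).$$
By (1), and since $3D<\alpha(p,t)$, the value $y$ never exceeds
$$A_{2D+25+4K}(\lceil p/t\rceil)\le A_{3D}(\lceil p/t\rceil)<p .$$
This also ensures $\delta|U|\ge1$ at every marked round. So the invariant $|U|\ge p/y$ is preserved throughout. Some task is never performed, and by reliability all $p$ stations are eventually crashed.

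**Few crashes are not retirements.** There are three kinds to bound.

*Marked rounds and crashed returners.* These crashes take at most a $\delta$ fraction of the populations of disjoint intervals. By (3), they number at most $\delta Kp=p/64$.

*Overruns.* A solo run uses fresh coins. By (4) and Markov's inequality, an overrun in $I_i$ has probability at most $2q_i$, given the past. A call that starts with value $y$ therefore crashes, in its own overruns, an expected number of at most
$$2(2Ky+2)\,n/y^2\le8Kn/y$$
stations. By (3), the values $n$ sum to at most $DKp$ over all calls of depth below $D$. Since $y\ge2^{22}K^4$, the expected total is at most $p/64$.

*Depth $D$.* Suppose $x$ stations are crashed at depth $D$. Each belongs to the population of some call at every depth $1,\dots,D$. In each call of positive depth, the returners form at least a $\delta/2$ fraction of the population. So there are at least $D\delta x/2$ pairs (call, returner).

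Map such a pair to the sleep in which the returner finds itself when the gap begins. This sleep starts after an awake round inside the parent interval but before the gap, and its alarm lies in the gap. The gaps containing a given alarm are nested, and only one of them can have this property. So the map is injective. There are at most $Kp$ such sleeps, which gives $x\le2Kp/(\delta D)=p/64$.

**Conclusion.** By Markov's inequality, with probability at least $3/4$ at most $p/4$ crashes are not retirements. The bounded adversary follows the strategy until it has crashed $\lfloor p/2\rfloor$ stations, and then stops. With probability at least $3/4$, it has by then retired at least $p/4-1$ stations. Each of them was awake $K$ times. ∎

For a deterministic algorithm, the strategy yields one crash pattern that can be fixed in advance.

**Corollary 1.** For deterministic algorithms, the bound of Theorem 2 also holds against the oblivious adversary, and hence against the Linearly-Ordered adversary of [12].

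## 7 How SIESTA works against ordered adversaries

Randomization does help when the order of crashes is not too wide. The reason is that NEST can then be run by a small random sample of the roles.

**Theorem 3.** On the channel with acknowledgments and unrestricted messages, there is a reliable randomized algorithm with expected energy $O(t+p)$ against every $k$-Thick-Ordered adversary with $k\le p/\alpha(p,p)^3$.

*Proof.* Write $\alpha=\alpha(p,p)$. By Theorem 1 we may assume that $\alpha$ exceeds a large constant. Let $M$ be the power of two in $(p/(2\alpha^2),\,p/\alpha^2]$. Fix $D$ with $(1-1/e)^D\le\theta/4$. In Section 5, including (W), use $\theta'=\theta/(4D)$ in place of $\theta$.

In phases with $N>M$, change step 2 as follows. Split the roles into $M$ equal *cells*, each with $D$ rounds of its own. In each of these rounds, every role of the cell transmits with probability $M/N$ and otherwise listens. The first successful transmitter becomes the cell's *delegate*. The delegates run NEST with $M$ names. Then each reports to its cell whether it knows the chunk is done.

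By Dilworth's theorem [7], the adversary's order is a union of at most $k$ chains. The set of crashed stations is determined by a prefix of each chain. So the number of possible crashed sets is at most
$$(1+p/k)^k\le\exp\big(p\ln(1+\alpha^3)/\alpha^3\big)\le e^{\theta^2M/4}.$$

Fix the history up to the end of step 1 of a trial, and toss coins for all roles, including vacant ones. Fix a possible crashed set that makes at most $\theta'N$ roles faulty. Call a cell *bad* if the coins select a faulty role in one of its rounds, or if no round has exactly one selected role.

The cells are independent. The expected number of bad ones is at most $D\theta'M+\theta M/4=\theta M/2$. By Hoeffding's inequality, more than $\theta M$ are bad with probability at most $e^{-\theta^2M/2}$.

Take a union bound over the crashed sets and the $O(\sqrt p)$ trials. With probability $1-O(1/p)$, every modified trial with at most $\theta'N$ faulty roles has at least $(1-\theta)M$ sound delegates. By Lemma 10, at least $(1-\theta-\theta')N\ge N/2$ sound roles then learn that the chunk is done. So (W) holds.

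On this event the proof of Theorem 1 applies. Its inverse-Ackermann term becomes
$$O\Big(\alpha\sum_j2^j\min\{N_j,M\}\Big)=O\big(\alpha\sqrt{pM}\big)=O(p).$$
Outside this event, stations that get no name perform all tasks, so the algorithm stays reliable. The energy is then $O(pt+p\log^2p)$, which adds $O(t+p)$ to the expectation. ∎

## 8 Transition to short messages

Only Count and NEST use long messages. Both can be replaced by counters, at a logarithmic cost.

**Fact 3 ([1], Theorem 4.1, refining [9]).** For every constant $\gamma>0$ and every $N$, there is an acyclic digraph on $[N]$ with in-degree $O(\log 2N)$ in which every vertex set $X$ contains a path on at least $|X|-\gamma N$ vertices.

**Theorem 4.** On the channel with acknowledgments and $O(\log p)$-bit messages, Do-All can be solved deterministically with energy $O(t+p\log p)$, under any pattern of fewer than $p$ crashes.

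*Proof.* Visit the graph of Fact 3 in topological order. Each participant listens to its in-neighbors, sets its counter to one more than the largest counter heard (to $1$ if it hears none), and transmits it. This costs $O(N\log2N)$.

For Count$(\beta)$, take $\gamma=\beta$ and answer *many* if the counter exceeds $\beta N$. Property (C1) is clear. The stations answering *few* contain no path on more than $\beta N$ vertices, which gives (C2). With this Count, Spread costs $O(N\log 2N)$.

For step 2 of a trial, take $\gamma=1/8$ and split the chunk into $\lceil N/4\rceil$ nearly equal jobs. A role with counter $x\le\lceil N/4\rceil$ performs job $x$ before transmitting, unless it knows the chunk is done. A counter of at least $\lceil N/4\rceil$ then proves that the chunk is done.

The sound roles with smaller counters contain no path on $N/4$ or more vertices, so they number at most $3N/8$. Since $\theta\le1/8$, property (W) holds. This step performs $O(t_j+N)$ tasks.

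Summing as in Theorem 1 completes the proof. ∎

## 9 Conclusions

Once stations may sleep, the polynomial differences between adversaries that appear under the work measure disappear. With unrestricted messages, one deterministic algorithm is within a factor $O(\alpha(p,t))$ of the optimal energy against every crash adversary. Against the Strongly-Adaptive adversary, an overhead of inverse-Ackermann type over $t+p$ is unavoidable when $t\le p$. Against orders of thickness at most $p/\alpha(p,p)^3$, randomization removes it.

**Remarks on time complexity.** All our algorithms take a number of rounds polynomial in $p$ and $t$. Each tool has polynomial duration, and a run of NEST reserves time for at most $(K+1)N^{1/20}$ calls. We have not optimized the time or the constants, and the constants are large. The lower bound places no restriction on time.

**Open problems.** The exponent of $\alpha$ remains undetermined between $1/2$ and $1$. We do not know whether inverse-Ackermann energy is possible with $O(\log p)$-bit messages. Finally, the adversary of Theorem 2 reacts to coins within the round in which they are tossed. It is open whether a one-round delay lets randomized algorithms reach linear energy.
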